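\documentclass[final]{siamonline250211}
\usepackage{amsfonts,amssymb,amsmath,booktabs,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newsiamremark{remark}{Remark}

\title{Uniform Acceleration of Sinkhorn by Priced Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $k$ iterations, Sinkhorn's algorithm has squared marginal error $\mathcal O(D/k)$, where $D$ is the relative entropy of the optimal plan with respect to the initial one. No other feature of the problem enters this bound. We prove an accelerated counterpart, $\mathcal O(D/k^2)$, with a universal constant. The method, Sweep-Sinkhorn, reads the kernel once per iteration and lowers the potential of a column as soon as the mass received during the current pass exceeds its target. The marginal collected in this way behaves like the gradient of a uniformly smooth function, so momentum needs no descent test, line search, or warm start. The rate is independent of the dimension, the range of the cost, and the smallest marginal entry. It also holds for kernels with zeros and for generalized iterative scaling. We further obtain a global accelerated linear rate without knowledge of the curvature, and an $\mathcal O(n^2\|C\|_\infty\sqrt{\log n}/\delta)$ algorithm for optimal transport with additive error $\delta$. The marginal rates are optimal among local methods.
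\end{abstract}

\section{Introduction}
\label{sec:intro}

Sinkhorn's algorithm~\cite{sinkhorn,cuturi} is the standard solver for entropy-regularized optimal transport (EOT). Given probability vectors $a\in\R^n_{++}$ and $b\in\R^m_{++}$, a cost $C\in\R_+^{n\times m}$, and $\varepsilon>0$, this problem reads
\begin{equation}
\min\Big\{\langle C,P\rangle+\varepsilon\sum_{i,j}P_{ij}(\log P_{ij}-1):\ P\geq0,\ P\one=a,\ P^\top\one=b\Big\}.
\label{eq:eot}
\end{equation}
The algorithm rescales the rows and columns of $K=\exp(-C/\varepsilon)$ in turn. Its most robust guarantee is due to L\'eger~\cite{leger}. If $P_0$ is the initial plan, $P_\star$ the optimal plan, and $c_k$ the column marginal after $k$ iterations, then
\begin{equation}
\KL(c_k\|b)\leq\frac Dk,\qquad D:=\KL(P_\star\|P_0).
\label{eq:leger}
\end{equation}
This is the rate of gradient descent in the dual mirror geometry of the problem~\cite{maddison,chenxu}. We ask whether a method with the same cost per iteration can replace $k$ by $k^2$ without introducing another problem constant.

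Chen and Xu~\cite{chenxu} add Nesterov momentum in this geometry and report large gains at small $\varepsilon$. They prove a local accelerated rate, a global unaccelerated linear rate, and a conditional $\mathcal O(k^{-2})$ estimate whose constant can depend on the global curvature. They leave a uniform accelerated rate open. Other accelerated transport solvers lose a power of the dimension~\cite{dgk,guminov,lhj}. Scaling0 of Allen-Zhu et al.~\cite{azlow} avoids that loss. However, it takes as input a sup-norm bound $R_\infty$ on the potentials, spends $\mathcal O(R_\infty\log R_\infty)$ iterations on a warm start, and then has objective gap $\mathcal O(R_\infty^2/k^2)$. For Sinkhorn itself, rates faster than \eqref{eq:leger} are known with constants that depend on finer properties of the instance~\cite{dgk,ghosal,wang}. Black-box acceleration under relative smoothness is impossible in general~\cite{dragomir,aguirre}, which suggests using more of the problem's structure.

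The obstacle is a column that receives far more than its target mass. The Hessian of the reduced dual is bounded by $\diag(c)$, where $c$ is the current column marginal~\cite{chenxu}. A momentum step can make $c_j/b_j$ arbitrarily large, and the overload is detected only after the whole kernel has been read. We respond to it during the pass. For uniform marginals with $m\leq n$, a \emph{sweep} at the column potential $x$ starts from $r_0=0$ and computes
\begin{equation}
\widehat P_{i:}=a_i\operatorname{softmax}\Big(x-\tfrac18(r_{i-1}-\one)_+-C_{i:}/\varepsilon\Big),
\qquad r_i=r_{i-1}+\widehat P_{i:}./b,
\label{eq:intro-sweep}
\end{equation}
for $i=1,\ldots,n$. Thus a column that is already full charges a price to the later rows. The vector $r_n-\one$ then replaces the gradient in Nesterov's method.

The main results are the following.
\begin{enumerate}[leftmargin=2em]
\item A sweep satisfies the inequality of a gradient step on a smooth convex function. The metric is the fixed matrix $\diag(b)$, the constants are universal, and the point $x$ and the row order are arbitrary (Lemma~\ref{lem:sweep}).

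\item After $k$ sweeps with momentum, a weighted average $\bar P_k$ of the swept plans has row marginal $a$ and satisfies
\begin{equation}
\KL(\bar P_k\|P_0)+\frac{k(k+1)}{256}\,\chi^2(\bar P_k^\top\one\,\|\,b)\leq\KL(P_\star\|P_0)
\label{eq:intro-main}
\end{equation}
(Theorem~\ref{thm:main}). Since $\chi^2$ dominates $\KL$, this accelerates \eqref{eq:leger}. A second schedule attains the rate $\mathcal O(D/k^2)$ with a diagonal scaling of $K$ (Theorem~\ref{thm:scaling}).

\item A doubling scheme converges at a global accelerated linear rate without being told the curvature (Theorem~\ref{thm:linear}).
\end{enumerate}
Table~\ref{tab:rates} summarizes the outcome: each of three standard bounds for Sinkhorn is replaced by its square root. The theorems also cover multimarginal problems and generalized iterative scaling~\cite{darroch}, and a parallel version costs one logarithmic factor.

\begin{table}[htbp]
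\centering
\caption{Order of the number of passes sufficient for $\ell_1$ marginal error $\delta$. Here $R\leq R_\infty$ is the distance to an optimal potential in $L^2(b)$, and $\mu$ is the curvature constant of~\cite{chenxu} on the initial sublevel set.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Problem constant & Sinkhorn & Sweep-Sinkhorn\\
\midrule
Relative entropy & $D/\delta^2$ \cite{leger} & $\sqrt D/\delta$\\
Size of the potentials & $R_\infty/\delta$ \cite{dgk} & $\sqrt{R/\delta}$\\
Curvature & $\mu^{-1}\log(D/\delta^2)$ \cite{chenxu} & $\mu^{-1/2}\log(D/\delta^2)$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. Load-dependent prices, and their analysis by integrating the price over the load, come from auction and online allocation algorithms~\cite{bertsekas,kp,devanur}. Overloaded coordinates receive separate treatment in~\cite{azlow}. Lemma~\ref{lem:sweep} is a relative-error proximal condition of the type used by Monteiro and Svaiter~\cite{ms}. Our two momentum schedules adapt Nesterov's method~\cite{nesterov} and the gradient-norm methods of~\cite{kimfessler,lpr}. The new step is that one priced pass meets the proximal condition with a universal constant.

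Section~\ref{sec:geometry} defines sweeps and proves their basic inequality. Section~\ref{sec:algorithm} gives the algorithms and Section~\ref{sec:convergence} their convergence. Section~\ref{sec:complexity} derives complexity bounds and discusses sharpness. The appendices contain the energy estimate for the second schedule and the implementation of sweeps.

\section{Sweeps and dual mirror geometry}
\label{sec:geometry}

Scalar functions, inequalities, and the operations $.*$ and $./$ apply to vectors entry by entry. For nonnegative arrays, $\KL(p\|q)=\sum_i[p_i\log(p_i/q_i)-p_i+q_i]$.

\subsection{Reduced and exponential duals}

We treat two models of the form
\begin{equation*}
f(x)=g(x)-\langle\beta,x\rangle,\qquad x\in\R^d,
\end{equation*}
where $\beta\in\R^d_{++}$ is a probability vector. In each model, a potential $x$ determines a plan $P(x)$, a linear map $M$ sends plans to marginals, and $c(x):=\nabla g(x)=MP(x)$.

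\paragraph{Reduced model}
Let $K\in\R_+^{n\times m}$ have no zero row. Plans are nonnegative matrices with row sums $a$. Set $\beta=b$, $MP=P^\top\one$, and
\begin{equation*}
g(x)=\sum_{i=1}^n a_i\log\sum_{j=1}^mK_{ij}e^{x_j},
\qquad
P_{ij}(x)=\frac{a_iK_{ij}e^{x_j}}{\sum_lK_{il}e^{x_l}}.
\end{equation*}
Up to a constant, $f$ is the row-reduced dual of~\cite{chenxu}.

\paragraph{Exponential model}
Let $K_1,\ldots,K_N>0$, and let $\xi_1,\ldots,\xi_N\in\R_+^d$ be probability vectors. Plans are vectors in $\R_+^N$. Set
\begin{equation*}
P_e(x)=K_e\exp\langle\xi_e,x\rangle,\qquad g(x)=\sum_eP_e(x),\qquad MP=\sum_eP_e\xi_e.
\end{equation*}
This is the setting of generalized iterative scaling~\cite{darroch}. For the full dual of \eqref{eq:eot}, let $e=(i,j)$ run over the nonzero entries of $K$, let $\xi_e$ put mass $1/2$ on row $i$ and on column $j$, and take $\beta=(a,b)/2$. Then $x=2(u,v)$ gives $P(x)=\diag(e^u)K\diag(e^v)$. Replacing $1/2$ by $1/q$ gives the problem with $q$ marginals.

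\medskip
We use the weighted inner product and divergence
\begin{equation*}
\langle z,z'\rangle_\beta=\sum_i\beta_iz_iz_i',
\qquad
\chi^2(c\|\beta)=\|c./\beta-\one\|_\beta^2.
\end{equation*}
Both $\KL(c\|\beta)$ and $\|c-\beta\|_1^2$ are at most $\chi^2(c\|\beta)$.

Fix $x_0$ and put $P_0=P(x_0)$. Our only standing assumption is
\begin{equation*}
D:=\inf\{\KL(Q\|P_0):\ Q\text{ is a plan},\ MQ=\beta\}<\infty.
\end{equation*}
If $MQ=\beta$ and $\KL(Q\|P_0)<\infty$, substitution shows that $\KL(Q\|P(x))-f(x)$ does not depend on $x$. Hence
\begin{equation}
f(x_0)-f_\star\leq D,\qquad f_\star:=\inf f.
\label{eq:gap-D}
\end{equation}
The infimum need not be attained. When it is, $\dist(x)$ denotes the $\|\cdot\|_\beta$-distance from $x$ to the minimizers, and $R:=\dist(x_0)$.

\subsection{Dual relative smoothness of the pieces}

Call $h:\R^d\to\R$ a \emph{piece} if it is convex and differentiable, $\nabla h\geq0$, and
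\begin{equation}
h(x+z)\leq h(x)+\langle\nabla h(x),e^z-\one\rangle\qquad\text{for all }x,z\in\R^d.
\label{eq:piece}
\end{equation}
A row term $a_i\log\sum_jK_{ij}e^{x_j}$ is a piece because $\log t\leq t-1$. A term $K_e\exp\langle\xi_e,x\rangle$ is a piece by Jensen's inequality. Nonnegative combinations of pieces are pieces, so $g$ is one as well.

For $h=g$, inequality \eqref{eq:piece} is the descent form of dual relative smoothness~\cite{maddison,chenxu}. Minimizing the resulting bound on $f(x+z)$ gives the Sinkhorn step $z=\log(\beta./c(x))$. We use the stronger fact that \eqref{eq:piece} holds for each summand separately.

\subsection{Priced sweeps}

Define the price function
\begin{equation*}
\pi(r):=\tfrac18(r-1)_+.
\end{equation*}
We split $g$ into pieces $g_1,\ldots,g_T$. In the reduced model, these are the row terms in any order. In the exponential model, we allow any splitting
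\begin{equation*}
g_t(x)=\sum_eK_{e,t}\exp\langle\xi_e,x\rangle,\qquad K_{e,t}\geq0,\qquad\sum_tK_{e,t}=K_e.
\end{equation*}
The splitting may change from one sweep to the next.

\begin{definition}[Sweep]
\label{def:sweep}
A sweep at $x$ consists of such a splitting and prices $p_1,\ldots,p_T\in\R^d$ for which the loads
\begin{equation*}
r_0=0,\qquad r_t=r_{t-1}+\nabla g_t(x-p_t)./\beta
\end{equation*}
satisfy
\begin{equation}
\pi(r_t/2)\leq p_t\leq\pi(r_t),\qquad t=1,\ldots,T.
\label{eq:price}
\end{equation}
It returns the residual $G=r_T-\one$ and the point $x^+=x-G/8$.
\end{definition}

The \emph{swept plan} $\widehat P$ collects the mass assigned along the way. In the reduced model, the row processed at time $t$ is the corresponding row of $P(x-p_t)$. In the exponential model, $\widehat P_e=\sum_tK_{e,t}\exp\langle\xi_e,x-p_t\rangle$. In both cases,
\begin{equation*}
G=(M\widehat P)./\beta-\one.
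\end{equation*}

The factor $2$ in \eqref{eq:price} leaves room for explicit and parallel implementations. We count arithmetic, comparisons, $\exp$, $\log$, and the Lambert function $W$ as unit operations.

\begin{proposition}[Cost of a sweep]
\label{prop:cost}
A sweep exists at every $x$ and can be computed as follows.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item In the reduced model, row $i$ costs $\mathcal O(m\log(2+a_i/b_{\min}))$ operations. If $\max_ia_i\leq b_{\min}$, the explicit choice $p_t=\pi(r_{t-1})$ of \eqref{eq:intro-sweep} is valid.
\item In the exponential model, if each $\xi_e$ has at most $q$ nonzero entries, a sweep costs $\mathcal O(d+Nq\log(2q))$ operations. For \eqref{eq:eot}, this is $\mathcal O(nm)$ for arbitrary marginals.
\item In the exponential model, there is also a sweep consisting of at most
\begin{equation*}
2+\log_2\big(N(1+\|G\|_\beta)/\beta_{\min}\big)
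\end{equation*}
rounds, each of which updates all $N$ terms in parallel by explicit formulas.
\end{enumerate}
In (i) and (ii), the data are read once and $G$ is computed with $\mathcal O(d)$ working memory.
\end{proposition}

Appendix~\ref{app:cost} gives the constructions.

\subsection{The sweep inequality}

Adding the tangent planes computed during a sweep gives the affine function
\begin{equation*}
\ell(w):=\sum_{t=1}^T\big[g_t(x-p_t)+\langle\nabla g_t(x-p_t),w-x+p_t\rangle\big]-\langle\beta,w\rangle.
\end{equation*}
It satisfies $\ell(w)=\ell(x)+\langle G,w-x\rangle_\beta$.

\begin{lemma}[Sweep inequality]
\label{lem:sweep}
For every sweep and every $w\in\R^d$,
\begin{equation}
\ell(w)\leq f(w)-\KL(\widehat P\|P(w)),
\qquad
f(x^+)+\tfrac1{64}\|G\|_\beta^2\leq\ell(x).
\label{eq:two-sided}
\end{equation}
In particular,
\begin{equation}
f(w)\geq f(x^+)+\langle G,w-x\rangle_\beta+\tfrac1{64}\|G\|_\beta^2.
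\label{eq:sweep}
\end{equation}
\end{lemma}

\begin{proof}
The difference $f(w)-\ell(w)$ is the sum of the Bregman divergences $D_{g_t}(w,x-p_t)$. For a row term or an exponential term, this divergence equals the relative entropy of the term's mass at $x-p_t$ with respect to its mass at $w$. Summing gives the first inequality; the log-sum inequality is used if a term is split among several pieces.

For the second, apply \eqref{eq:piece} to $g_t$ at $x-p_t$ with $z=p_t-G/8$. This gives
\begin{equation*}
\ell(x)-f(x^+)\geq\sum_t\big\langle\nabla g_t(x-p_t),\one+p_t-e^{p_t-G/8}\big\rangle-\tfrac18\langle\beta,G\rangle=\sum_i\beta_i\Gamma_i.
\end{equation*}
Fix a coordinate and drop its index. With $r=r_T$ and $s=(r-1)/8$,
\begin{equation*}
\Gamma=\sum_t(r_t-r_{t-1})\big(1+p_t-e^{p_t-s}\big)-s.
\end{equation*}
The loads are nondecreasing, so \eqref{eq:price} gives $0\leq p_t\leq s_+$. We show that $\Gamma\geq(r-1)^2/64$ in three cases.

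If $r\leq1$, all prices vanish and $-1/8\leq s\leq0$. Using $1-e^{-s}\geq s-s^2$,
\begin{equation*}
\Gamma=r(1-e^{-s})-s\geq(r-1)s-s^2=\tfrac7{64}(r-1)^2.
\end{equation*}

If $1<r\leq13$, we use that $p\mapsto1+p-e^{p-s}$ is nondecreasing on $[0,s]$. Its value at $0$ is at least $s-s^2/2$. Hence
\begin{equation*}
\Gamma\geq(r-1)s-\frac{rs^2}2=\frac{(r-1)^2}8\Big(1-\frac r{16}\Big)\geq\tfrac3{128}(r-1)^2.
\end{equation*}

If $r>13$, we use $1+p_t-e^{p_t-s}\geq p_t\geq\pi(r_t/2)$. Since $\pi$ is nondecreasing, the sum dominates an integral:
\begin{equation*}
\Gamma\geq\int_0^r\pi(\rho/2)\,d\rho-s=\frac{(r-2)^2-4(r-1)}{32}\geq\frac{(r-1)(r-7)}{32}\geq\frac{(r-1)^2}{64}.
\end{equation*}
Summing with weights $\beta_i$ proves \eqref{eq:two-sided}, and \eqref{eq:sweep} follows.
\end{proof}

The last case is where prices matter. The total price paid on a column grows quadratically with its load. This covers the term $\|G\|_\beta^2$ needed for momentum, however large the overload.

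\subsection{Marginal error after a sweep}

The residual of a sweep also controls the true marginal at $x^+$.

\begin{lemma}[Marginal error]
\label{lem:marginal}
In both models, $\|c(x^+)-\beta\|_1\leq2\|G\|_\beta$. In the exponential model, $\chi^2(c(x^+)\|\beta)\leq4\|G\|_\beta^2$.
\end{lemma}

\begin{proof}
Put $\hat c=M\widehat P$ and $c=c(x^+)$. Bound $f(x^+ +z)$ from below by \eqref{eq:sweep} and from above by \eqref{eq:piece}. This gives
\begin{equation*}
\langle\hat c,z\rangle-\langle c,e^z-\one\rangle\leq\tfrac18\|G\|_\beta^2.
\end{equation*}
The supremum of the left side over $z$ is $\KL(\hat c\|c)$. In the reduced model, $\hat c$ and $c$ are probability vectors. Pinsker's inequality gives $\|\hat c-c\|_1\leq\|G\|_\beta/2$, while $\|\hat c-\beta\|_1\leq\|G\|_\beta$.

In the exponential model, $x^+\leq x-p_t+\one/8$ for every $t$, so $c\leq e^{1/8}\hat c$. Fix $i$, and put $r=\hat c_i/\beta_i$ and $\rho=c_i/\beta_i$. If $r\geq2$, then
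\begin{equation*}
|\rho-1|\leq(2e^{1/8}-1)(r-1)\leq\sqrt2\,(r-1).
\end{equation*}
If $r<2$, then $r,\rho\leq3$, and Taylor's theorem gives $(r-\rho)^2\leq6\KL(r\|\rho)$. In both cases, $(\rho-1)^2\leq2(r-1)^2+12\KL(r\|\rho)$. Summing yields $\chi^2(c\|\beta)\leq(2+\frac32)\|G\|_\beta^2$.
\end{proof}

\section{Sweep-Sinkhorn}
\label{sec:algorithm}

Each iteration below consists of one sweep and $\mathcal O(d)$ vector operations. No coefficient depends on the problem.

\subsection{Momentum iteration}

The basic method has a main state $s_k$ and an auxiliary state $y_k$.

\begin{algorithm}[htbp]
\caption{Sweep-Sinkhorn}
\label{alg:main}
\begin{minipage}{0.94\linewidth}
\textbf{Input:} $x_0\in\R^d$. Set $s_0=y_0=x_0$. For $k=1,2,\ldots$:
\begin{enumerate}[label=\arabic*.,leftmargin=2em,itemsep=2pt]
\item Set $x_k=\dfrac{(k-1)s_{k-1}+2y_{k-1}}{k+1}$.
\item Sweep at $x_k$ to obtain $G_k$ and $\widehat P_k$.
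\item Set $s_k=x_k-\frac18G_k$ and $y_k=y_{k-1}-\frac k{64}G_k$.
\end{enumerate}
\textbf{Output:} the potential $s_k$ and, if desired, the plan $\bar P_k=\frac2{k(k+1)}\sum_{l=1}^kl\,\widehat P_l$.
\end{minipage}
\end{algorithm}

\subsection{Terminal phase}

The average $\bar P_k$ is generally not of the form $P(x)$. When a scaling is required, we use a schedule that makes the last residual small. As in~\cite{kimfessler,lpr}, its coefficients depend on the number of remaining steps.

\begin{algorithm}[htbp]
\caption{Terminal phase}
\label{alg:terminal}
\begin{minipage}{0.94\linewidth}
\textbf{Input:} $s_0\in\R^d$ and a horizon $k\geq1$. Set $z_0=0$. For $l=1,\ldots,k$:
\begin{enumerate}[label=\arabic*.,leftmargin=2em,itemsep=2pt]
\item With $j=k-l+64$, set $\tau_l=\dfrac2{j+2}$ and $\omega_l=\dfrac{j^2-49j-4}{128j}$.
\item Sweep at $x_l=s_{l-1}-\omega_lz_{l-1}$ to obtain $G_l$.
\item Set $s_l=x_l-\frac18G_l$ and $z_l=(1-\tau_l)z_{l-1}+\tau_lG_l$.
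\end{enumerate}
\textbf{Output:} $(s_k,G_k)$.
\end{minipage}
\end{algorithm}

\subsection{Doubling}

The residual is observable, so the horizon can be found by trial. This is a standard device in parameter-free gradient minimization; see~\cite{loz}.

\begin{algorithm}[htbp]
\caption{Sweep-Sinkhorn with doubling}
\label{alg:doubling}
\begin{minipage}{0.94\linewidth}
\textbf{Input:} $x_0\in\R^d$ and a tolerance $\delta>0$.
\begin{enumerate}[label=\arabic*.,leftmargin=2em,itemsep=2pt]
\item Sweep at $x_0$. Set $s=x_0^+$ and $\eta=\|G\|_\beta$.
\item If $\eta\leq\delta$, return $s$.
\item \emph{Stage.} For $k=1,2,4,\ldots$, run Algorithm~\ref{alg:terminal} from $s$ with horizon $k$, until its output satisfies $\|G_k\|_\beta\leq\eta/2$.
\item Replace $(s,\eta)$ by $(s_k,\|G_k\|_\beta)$ and go to step 2.
\end{enumerate}
\end{minipage}
\end{algorithm}

\section{Convergence}
\label{sec:convergence}

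The theorems of this section hold in both models and for any sweeps satisfying Definition~\ref{def:sweep}. All implied constants are universal.

\subsection{Uniform accelerated rate}

\begin{theorem}[Uniform $\mathcal O(k^{-2})$ rate]
\label{thm:main}
For every $k\geq1$ and $w\in\R^d$, Algorithm~\ref{alg:main} satisfies
\begin{align}
f(s_k)-f(w)+\KL(\bar P_k\|P(w))&\leq\frac{64\|x_0-w\|_\beta^2}{k(k+1)},
\label{eq:main-dual}\\
\KL(\bar P_k\|P_0)+\frac{k(k+1)}{256}\,\chi^2(M\bar P_k\|\beta)&\leq D.
\label{eq:main-primal}
\end{align}
If $f$ has a minimizer, then also
\begin{equation}
\chi^2(M\bar P_k\|\beta)^{1/2}\leq\frac{256R}{k(k+1)}.
\label{eq:main-R}
\end{equation}
\end{theorem}

\begin{proof}
Put $\alpha_k=k/64$ and $A_k=\sum_{l\leq k}\alpha_l=k(k+1)/128$. Then
\begin{equation*}
A_kx_k=A_{k-1}s_{k-1}+\alpha_ky_{k-1},\qquad\alpha_k^2/2\leq A_k/64.
\end{equation*}
Let $\ell_k$ be the affine function of the $k$th sweep. Lemma~\ref{lem:sweep} gives
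\begin{equation*}
\begin{aligned}
A_kf(s_k)+\frac{A_k}{64}\|G_k\|_\beta^2
&\leq A_{k-1}\ell_k(s_{k-1})+\alpha_k\ell_k(y_{k-1})\\
&\leq A_{k-1}f(s_{k-1})+\alpha_k\ell_k(w)+\alpha_k\langle G_k,y_{k-1}-w\rangle_\beta.
\end{aligned}
\end{equation*}
By the update of $y_k$, the last term equals
\begin{equation*}
\tfrac12\|y_{k-1}-w\|_\beta^2-\tfrac12\|y_k-w\|_\beta^2+\tfrac12\alpha_k^2\|G_k\|_\beta^2.
\end{equation*}
The left side absorbs the squared residual. Now sum over the iterations, use the first inequality in \eqref{eq:two-sided}, and apply the convexity of $\KL$:
\begin{equation}
A_k\big[f(s_k)-f(w)+\KL(\bar P_k\|P(w))\big]+\tfrac12\|y_k-w\|_\beta^2\leq\tfrac12\|x_0-w\|_\beta^2.
\label{eq:energy}
\end{equation}
This proves \eqref{eq:main-dual}. Moreover,
\begin{equation*}
x_0-y_k=\sum_{l\leq k}\alpha_lG_l=A_k\big((M\bar P_k)./\beta-\one\big).
\end{equation*}
Taking $w=x_0$ in \eqref{eq:energy} and using \eqref{eq:gap-D} proves \eqref{eq:main-primal}. Taking $w$ to be a nearest minimizer gives $\|y_k-w\|_\beta\leq R$. Hence $\|y_k-x_0\|_\beta\leq2R$, which is \eqref{eq:main-R}.
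\end{proof}

In the reduced model, \eqref{eq:main-primal} is \eqref{eq:intro-main}. Besides bounding the marginal error, it shows that the entropic objective $\KL(\bar P_k\|P_0)$ never exceeds its optimal value.

\subsection{Rate for a scaling}

\begin{theorem}[Accelerated scaling]
\label{thm:scaling}
Algorithm~\ref{alg:terminal} satisfies $f(s_k)\leq f(s_0)$ and
\begin{equation}
\|G_k\|_\beta\leq\frac{730\sqrt{f(s_0)-f_\star}}{k+64}.
\label{eq:terminal}
\end{equation}
Consequently, $k$ steps of Algorithm~\ref{alg:main} followed by a terminal phase of horizon $k$ give a potential $s$ with
\begin{equation}
\|c(s)-\beta\|_1^2=\mathcal O\Big(\min\Big\{\frac D{k^2},\frac{R^2}{k^4}\Big\}\Big),
\label{eq:scaling-rate}
\end{equation}
where $R=\infty$ if there is no minimizer. In the exponential model, the same bound holds for $\chi^2(c(s)\|\beta)$.
\end{theorem}

\begin{proof}
The first assertion is proved in Appendix~\ref{app:terminal}. By \eqref{eq:gap-D} and \eqref{eq:main-dual}, the terminal phase starts with gap at most $\min\{D,64R^2/k^2\}$. Apply \eqref{eq:terminal} and Lemma~\ref{lem:marginal}.
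\end{proof}

Concatenating two schedules to obtain the fourth power is known in Euclidean optimization~\cite{ngg,lpr}.

\subsection{Global accelerated linear rate}

\begin{theorem}[Parameter-free linear rate]
\label{thm:linear}
Algorithm~\ref{alg:doubling} returns $s$ with $\|c(s)-\beta\|_1\leq2\delta$ after $\mathcal O(1+\sqrt D/\delta)$ sweeps. Suppose in addition that $f$ has a minimizer and that, for some $0<\mu\leq1$,
\begin{equation}
f(x)-f_\star\geq\frac\mu2\dist(x)^2\qquad\text{whenever }f(x)\leq f(x_0).
\label{eq:growth}
\end{equation}
Then every stage takes $\mathcal O(\mu^{-1/2})$ sweeps, and the total is $\mathcal O\big(\mu^{-1/2}\log(2+\sqrt D/\delta)\big)$.
\end{theorem}

\begin{proof}
The marginal bound is Lemma~\ref{lem:marginal}. By \eqref{eq:sweep} with $w=x_0$, the first sweep gives $f(s)\leq f(x_0)$ and $\eta\leq8\sqrt D$. Later stages preserve both bounds.

Consider a stage starting at $(s,\eta)$, and put $\Delta=f(s)-f_\star\leq D$. By \eqref{eq:terminal}, every horizon $k\geq1460\sqrt\Delta/\eta$ succeeds. The stage therefore takes $\mathcal O(1+\sqrt\Delta/\eta)$ sweeps, which is $\mathcal O(\sqrt D/\eta)$. Each stage starts with $\eta>\delta$ and at least halves $\eta$. Summing proves the first claim.

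The point $s$ was returned by a sweep whose residual has norm $\eta$. Apply \eqref{eq:sweep} to that sweep, with $w$ a minimizer nearest to $s$. Under \eqref{eq:growth},
\begin{equation*}
\Delta\leq\eta\dist(s)+\frac{\eta^2}8\leq\eta\sqrt{2\Delta/\mu}+\frac{\eta^2}8\leq\frac\Delta2+\frac{\eta^2}\mu+\frac{\eta^2}8.
\end{equation*}
Thus $\Delta\leq3\eta^2/\mu$, and the stage takes $\mathcal O(\mu^{-1/2})$ sweeps. There are $\mathcal O(\log(2+\sqrt D/\delta))$ stages.
\end{proof}

\begin{remark}[Curvature constants]
For the reduced dual of \eqref{eq:eot}, Chen and Xu~\cite{chenxu} define $\mu=\lambda_{\min}/M_c$. Here $\lambda_{\min}$ is the least curvature of $f$ in mean-zero directions on the initial sublevel set, and $M_c\geq\max_jb_j$ bounds the column marginals there. This $\mu$ satisfies \eqref{eq:growth}, so Theorem~\ref{thm:linear} improves their global dependence from $\mu^{-1}$ to $\mu^{-1/2}$.

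The proof uses \eqref{eq:growth} only at the start of each stage. Near the solution, the inequality holds with $\mu_\star/2$, where $\mu_\star$ is the least nonzero eigenvalue of $\diag(b)^{-1}\nabla^2f(x^\star)$. Hence all sufficiently late stages take $\mathcal O(\mu_\star^{-1/2})$ sweeps.
\end{remark}

\begin{remark}[Parallel cost]
Every sweep in these theorems has $\|G\|_\beta^2\leq512D$. For Algorithm~\ref{alg:main}, inequality \eqref{eq:energy} with $w=x_0$ gives $\alpha_k\|G_k\|_\beta=\|y_k-y_{k-1}\|_\beta\leq2\sqrt{2A_kD}$. For the terminal phase, see \eqref{eq:weighted} below. Proposition~\ref{prop:cost}(iii) therefore uses $\mathcal O(\log(N(2+D)/\beta_{\min}))$ rounds per sweep.
\end{remark}

\section{Complexity and sharpness}
\label{sec:complexity}

\subsection{Regularized transport and matrix scaling}

\begin{corollary}[Entropic transport]
\label{cor:eot}
A diagonal scaling $P$ of $\exp(-C/\varepsilon)$ with $\chi^2(P\one\|a)+\chi^2(P^\top\one\|b)\leq\delta^2$ can be computed in
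\begin{equation*}
\mathcal O\bigg(1+\frac1{\sqrt\varepsilon}\min\bigg\{\frac{\langle C,ab^\top\rangle^{1/2}}\delta,\ \frac{\|C\|_\infty^{1/2}}{\delta^{1/2}}\bigg\}\bigg)
\end{equation*}
sweeps. Each takes $\mathcal O(nm)$ operations and $\mathcal O(n+m)$ working memory.
\end{corollary}

\begin{proof}
Use the exponential model with $K=(ab^\top).*\exp(-C/\varepsilon)$ and $x_0=0$. The feasible plan $ab^\top$ shows that $D\leq\langle C,ab^\top\rangle/\varepsilon$. The optimal potentials satisfy
\begin{equation*}
v_j=-\log\sum_ia_ie^{u_i-C_{ij}/\varepsilon},
\qquad
u_i=-\log\sum_jb_je^{v_j-C_{ij}/\varepsilon}.
\end{equation*}
By the first identity, we may normalize $0\leq v\leq\|C\|_\infty/\varepsilon$. The second then gives $|u_i|\leq\|C\|_\infty/\varepsilon$. Hence $R\leq2\|C\|_\infty/\varepsilon$. Apply Theorem~\ref{thm:scaling} and Proposition~\ref{prop:cost}(ii).
\end{proof}

At a fixed tolerance, $\mathcal O(\varepsilon^{-1/2})$ passes thus suffice from a cold start, with a constant governed by the mean cost.

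Now let $A$ be an $n\times n$ matrix whose nonzero entries lie in $[\nu,1]$ and whose support contains a perfect matching. Take uniform marginals and $P_0=A/\sum_{ij}A_{ij}$. The matching shows that $D\leq\log(n/\nu)$. Marginal error $\delta$ is therefore reached in $\mathcal O(1+\sqrt{\log(n/\nu)}/\delta)$ passes over the nonzero entries, even if no exact scaling exists. The corresponding bound for Sinkhorn is $\mathcal O(\log(n/\nu)/\delta^2)$~\cite{ck}.

\subsection{Unregularized transport}

For simplicity, let $m=n\geq2$. The optimal transport cost $\OPT$ is the maximum of
\begin{equation*}
J(y):=\langle b,y\rangle+\sum_ia_i\min_j(C_{ij}-y_j).
\end{equation*}
Let $\sigma$ be the standard deviation under $b$ of some maximizer of $J$.

\begin{corollary}[Optimal transport]
\label{cor:ot}
Let $0<\delta\leq\|C\|_\infty$ and $\varepsilon=\delta/(2\log n)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
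\item In the reduced model with $K=\exp(-C/\varepsilon)$ and $x_0=0$, Algorithm~\ref{alg:main} gives $J(\varepsilon s_k)\geq\OPT-\delta$ as soon as $k\geq16\sigma\sqrt{\log n}/\delta$.
\item A coupling of $a$ and $b$ with cost at most $\OPT+\delta$ can be computed in $\mathcal O(n^2\|C\|_\infty\sqrt{\log n}/\delta)$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $-J(\varepsilon x)\leq\varepsilon f(x)\leq-J(\varepsilon x)+\varepsilon\log n$. Apply \eqref{eq:main-dual} with $\varepsilon w$ equal to the chosen maximizer, shifted to have mean zero under $b$. This gives
\begin{equation*}
\OPT-J(\varepsilon s_k)\leq\varepsilon\log n+\frac{64\sigma^2}{\varepsilon k^2}\leq\delta.
\end{equation*}

(ii) Run Algorithm~\ref{alg:main} in the model of Corollary~\ref{cor:eot}. Up to a constant independent of $Q$, we have $\varepsilon\KL(Q\|P_0)=\langle C,Q\rangle+\varepsilon\KL(Q\|ab^\top)$. The last divergence is nonnegative, and it is at most $\log n$ for a coupling. Hence \eqref{eq:main-primal} gives $\langle C,\bar P_k\rangle\leq\OPT+\delta/2$. By \eqref{eq:main-R},
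\begin{equation*}
E:=\|\bar P_k\one-a\|_1+\|\bar P_k^\top\one-b\|_1\leq\frac{1024\|C\|_\infty}{\varepsilon k^2}.
\end{equation*}
By~\cite[Lemma~7]{awr}, a nonnegative matrix with total marginal error $E$ can be turned, in $\mathcal O(n^2)$ operations, into a coupling within $\ell_1$ distance $2E$. This adds at most $2E\|C\|_\infty\leq\delta/2$ to the cost once $k\geq91\|C\|_\infty\sqrt{\log n}/\delta$.
\end{proof}

Area-convex first-order methods~\cite{jst,jt} need $\mathcal O(\|C\|_\infty\log n/\delta)$ passes. Part (ii) saves a factor $\sqrt{\log n}$, and part (i) also replaces the range of the cost by the standard deviation of a potential. Combinatorial and Laplacian-based solvers~\cite{lmr,ckl} have different trade-offs and remain better in some ranges of $\delta$.

\subsection{Sharpness}

The rate $D/k$ cannot be improved for Sinkhorn. Take uniform marginals and
\begin{equation*}
K=\begin{pmatrix}1-\rho&\rho\\\rho&1-\rho\end{pmatrix},
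\qquad(1-2\rho)^2=1-\lambda,\qquad\lambda=\frac1{2k+1}.
\end{equation*}
At the solution $x^\star=0$, the Sinkhorn map has eigenvalue $1-\lambda$ in the direction $(1,-1)$. Start from $t(1,-1)$ and let $t\to0$. Linearization gives
\begin{equation*}
\frac{\|c_k-b\|_1^2}D\to2\lambda(1-\lambda)^{2k}\geq\frac2{e(2k+1)}.
\end{equation*}

We next adapt the classical chain argument~\cite{nesterov}. Consider the reduced model with uniform marginals, $m=n$ even, indices modulo $n$, and $x_0=0$. The nonzero entries of the kernel are
\begin{equation*}
K_{i,i+1}=\theta_i,\qquad K_{ii}=1-\theta_i,\qquad
\theta_i=\begin{cases}2/3,&1\leq i\leq n/2,\\1/3,&n/2<i\leq n.\end{cases}
\end{equation*}
Only columns $1$ and $n/2+1$ are initially unbalanced. For an integer $L\geq1$, call a method \emph{$L$-local} if its plan after $k$ passes is supported on $K$ and agrees with $P_0$ on all rows at cyclic distance greater than $Lk$ from these two indices.

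Sinkhorn and the method of~\cite{chenxu} are local. So are our algorithms when \eqref{eq:intro-sweep} visits the odd rows first. Indeed, an undisturbed column keeps zero price and zero residual, and one sweep spreads a disturbance by at most two columns in each direction.

\begin{proposition}[Lower bound for local methods]
\label{prop:lower}
For $n=12Lk$, the plan $P$ of any $L$-local method after $k$ passes satisfies
\begin{equation*}
\|P^\top\one-b\|_1\geq\max\Big\{\frac{\sqrt D}{5Lk},\ \frac R{54L^2k^2}\Big\}.
\end{equation*}
\end{proposition}

\begin{proof}
The optimal plan has mass $1/(2n)$ on each nonzero entry, and its potential has increments $\pm\log2$. Hence $D=\frac12\log\frac98\leq\frac1{16}$ and $R\leq n/4=3Lk$.

Put $\phi_i=P_{i,i+1}$. The residual of column $i$ is $\phi_{i-1}-\phi_i$. Locality gives $\phi_{n/4}=2/(3n)$ and $\phi_{3n/4}=1/(3n)$. Summing along the two arcs between these rows, we find $\|P^\top\one-b\|_1\geq2/(3n)=1/(18Lk)$. Both bounds follow.
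\end{proof}

Both exponents in \eqref{eq:scaling-rate} are therefore optimal in this class. The proposition does not cover methods that adapt the row order to the instance or solve global subproblems.

\section{Conclusion}

Pricing overloaded columns within a pass turns dual relative smoothness into a quadratic inequality in a fixed metric. Momentum then improves the entropy bound for Sinkhorn from $D/k$ to $\mathcal O(D/k^2)$, assuming only that $D$ is finite. The same mechanism gives square-root improvements in the size of the potentials and in the curvature.

These guarantees concern a modified iteration, and they do not settle the rate of the homotopy method of~\cite{chenxu}. We have not optimized the constants, which are large in the terminal phase, and we report no numerical experiments.

\appendix

\section{An energy estimate for the terminal phase}
\label{app:terminal}

We prove the first assertion of Theorem~\ref{thm:scaling}. The combination of inequalities follows~\cite{kimfessler,lpr}, with coefficients adapted to \eqref{eq:sweep}. All norms and inner products in this appendix are weighted by $\beta$.

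For $0\leq l\leq k$, put
\begin{equation*}
j_l=k-l+64,\qquad q_l=\frac1{j_l(j_l+1)},\qquad B_l=\frac14-\frac{16}{j_l}.
\end{equation*}
Then $q_{l-1}=(1-\tau_l)q_l$, $B_{l-1}=B_l+16q_l$, and $B_k=0$. The update of $z_l$ gives
\begin{equation}
q_lz_l=\sum_{i=1}^l(q_i-q_{i-1})G_i.
\label{eq:z}
\end{equation}

Apply \eqref{eq:sweep} to the $l$th sweep twice: at $w=s_{l-1}$ with weight $q_{l-1}$, and at $w=s_k$ with weight $q_l-q_{l-1}>0$. The relevant displacements are
\begin{equation*}
s_{l-1}-x_l=\omega_lz_{l-1},
\qquad
s_k-x_l=-\frac18\sum_{i=l}^kG_i-\sum_{i=l+1}^k\omega_iz_{i-1}.
\end{equation*}
Sum over $l$. The function values telescope. Exchanging the order of summation and using \eqref{eq:z}, we obtain
\begin{equation}
128\,q_0\big(f(s_0)-f(s_k)\big)\geq\sum_{l=1}^kq_l\big(\|G_l\|^2+T_l\big),
\label{eq:sum-T}
\end{equation}
where
\begin{equation*}
T_l:=128(1-\tau_l)\omega_l\langle z_{l-1},G_l-z_{l-1}\rangle+\|G_l\|^2-16\langle G_l,z_l\rangle.
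\end{equation*}

Fix $l$, and write $j=j_l$, $\tau=\tau_l$, $z=z_{l-1}$, and $h=G_l-z$. Then $z_l=z+\tau h$. The choice of $\omega_l$ gives
\begin{equation*}
128(1-\tau)\omega_l+2-16(1+\tau)=\frac{j^2-63j-64}{j+2}=2\gamma\tau,
\qquad
\gamma:=\frac{B_l}{q_l}=\frac{(j+1)(j-64)}4.
\end{equation*}
Therefore
\begin{equation*}
\begin{aligned}
T_l&=-15\|z\|^2+2\gamma\tau\langle z,h\rangle+(1-16\tau)\|h\|^2,\\
\frac{B_l\|z_l\|^2-B_{l-1}\|z\|^2}{q_l}&=-16\|z\|^2+2\gamma\tau\langle z,h\rangle+\gamma\tau^2\|h\|^2.
\end{aligned}
\end{equation*}
Since $j\geq64$,
\begin{equation*}
\gamma\tau^2+16\tau\leq\frac{j-64}{j+2}+\frac{32}{j+2}\leq1.
\end{equation*}
Hence $q_lT_l\geq B_l\|z_l\|^2-B_{l-1}\|z_{l-1}\|^2$. These differences sum to zero because $z_0=0$ and $B_k=0$. Thus \eqref{eq:sum-T} yields
\begin{equation}
\sum_{l=1}^kq_l\|G_l\|^2\leq128\,q_0\big(f(s_0)-f(s_k)\big).
\label{eq:weighted}
\end{equation}
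In particular, $f(s_k)\leq f(s_0)$, and $\|G_l\|^2\leq128(f(s_0)-f_\star)$ for every $l$. Finally,
\begin{equation*}
\frac{128\,q_0}{q_k}=\frac{128\cdot64\cdot65}{(k+64)(k+65)}\leq\frac{730^2}{(k+64)^2},
\end{equation*}
which proves \eqref{eq:terminal}.

\section{Computing a sweep}
\label{app:cost}

We prove Proposition~\ref{prop:cost}. For $A\geq0$ and $B>0$, the equation $z=Ae^{-Bz}$ has the solution $z=W(AB)/B$.

\paragraph{Row sweeps}
Suppose that row $i$ is processed at time $t$. If $a_i\leq b_{\min}$, any price gives $r_t\leq r_{t-1}+\one$. Then $\pi(r_t/2)\leq\pi(r_{t-1})\leq\pi(r_t)$, so $p_t=\pi(r_{t-1})$ is valid.

In general, write $r=r_{t-1}$. For $u\in\R$, let $z_j(u)\geq0$ be the unique solution of
\begin{equation*}
z_j=K_{ij}\exp\big(u+x_j-\pi(r_j+z_j/b_j)\big).
\end{equation*}
Each $z_j(u)$ costs $\mathcal O(1)$ operations. The sum $Z(u)=\sum_jz_j(u)$ increases continuously from $0$ to $\infty$, and $e^{-u}Z(u)$ is nonincreasing. Define $u^*$ and $u^0$ by
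\begin{equation*}
Z(u^*)=a_i,\qquad\sum_jK_{ij}\exp\big(u^0+x_j-\pi(r_j)\big)=a_i.
\end{equation*}
At $u^*$, the row raises each price by at most $a_i/(8b_{\min})$. Hence $u^0\leq u^*\leq u^0+a_i/(8b_{\min})$. Bisection finds $u\in[u^*-\log2,u^*]$ with $\mathcal O(\log(2+a_i/b_{\min}))$ evaluations of $Z$, and then $a_i/2\leq Z(u)\leq a_i$.

Set $p_t=\pi(r+z(u)./b)$. The gradient $\nabla g_t(x-p_t)=a_iz(u)/Z(u)$ lies between $z(u)$ and $2z(u)$. Thus $r_t/2\leq r+z(u)./b\leq r_t$, which gives \eqref{eq:price}.

\paragraph{Entry sweeps}
In the exponential model, let each piece be a single term $e$. Solve the scalar equation
\begin{equation*}
z=K_e\exp\big\langle\xi_e,\ x-\pi(r_{t-1}+z\,\xi_e./\beta)\big\rangle.
\end{equation*}
The right side is positive, continuous, and nonincreasing in $z\geq0$, so there is a unique root. Its logarithm is piecewise affine with at most $q$ breakpoints. Sorting them locates the correct interval, where the root is explicit. Then $r_t=r_{t-1}+z\,\xi_e./\beta$ and $p_t=\pi(r_t)$ satisfy \eqref{eq:price}. Only coordinates in the support of $\xi_e$ are accessed.

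\paragraph{Parallel sweeps}
Define the caps $h_1=\beta_{\min}/N$ and $h_t=h_1+\cdots+h_{t-1}$ for $t\geq2$. In round $t$, set $p_t=\pi(r_{t-1})$ and, simultaneously for all $e$,
\begin{equation*}
K_{e,t}=\min\Big\{K_e-\sum_{l<t}K_{e,l},\ \ h_t\exp\big(-\langle\xi_e,x-p_t\rangle\big)\Big\}.
\end{equation*}
Stop when every weight is exhausted. This happens after finitely many rounds because $p_t\geq0$ and $h_t\to\infty$.

Each term contributes mass at most $h_t$ in round $t$. In particular, $r_1\leq\one$, so \eqref{eq:price} holds for $t=1$. A term that contributes in round $t\geq2$ met its cap in every earlier round, so its accumulated mass at most doubles. Hence $r_t\leq2r_{t-1}$, which gives \eqref{eq:price}.

If there are $T\geq2$ rounds, some term met its cap in the first $T-1$ of them. Consequently,
\begin{equation*}
2^{T-2}h_1\leq\sum_e\widehat P_e=\langle\beta,r_T\rangle\leq1+\|G\|_\beta,
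\end{equation*}
and the bound on $T$ follows.

\end{document}
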